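# WHEN CONFIDENCE RANKS ERRORS CORRECTLY, FORESIGHT CAN AT MOST DOUBLE AUTOMATION: SHARP LIMITS FOR RISK-CONTROLLED STOPPING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A system that revises its answer over $T$ rounds is commonly stopped when its confidence first crosses a threshold. A policy that anticipates later revisions could act on more instances at the same wrong-action rate, and we determine how many more. We assume that the score correctly ranks the probability, given the transcript so far, that the current answer is wrong. Dependence across rounds is unrestricted. Then the area under the threshold's risk–coverage curve bounds the risk of *every* stopping policy from below. For a curve with finitely many operating points, and at least that many rounds, we find the exact range of the optimal risk. Its two ends are attained by populations with the same joint law of scores, answers and labels. We also obtain three constants, each sharp for every $T\ge2$. A threshold keeps half of the best automation available at its own risk. At any positive budget, mixtures of two thresholds keep a share $1-\delta_T$, which we characterise exactly; it equals $1-1/e+(4/\sqrt e-2)/(eT)+O(T^{-2})$. Rules that read only scores and answers can keep $1-(1-1/T)^T$, and no more. If the score is merely calibrated in each round separately, a threshold can lose a factor arbitrarily close to $T$.

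## 1 INTRODUCTION

Debate, self-revision and repeated sampling all produce a sequence of candidate answers. An operator must decide when to commit to one and when to escalate, and wants to automate as much as a budget on wrong actions allows. Anonymous (2027) study this problem for *first-crossing* rules, which act as soon as a score reaches a threshold. They show that aggregate risk curves hide how answers are revised, and they certify thresholds by Learn-then-Test (LTT; Angelopoulos et al., 2025).

That certificate concerns safety only. A first-crossing rule may commit to a passable answer one round before a much better one arrives, and so spend budget that other instances could have used. Appendix K.2 of that paper therefore tries four policies that forecast repairs and breaks. None consistently improves on a calibrated score, and the value of richer representations is left open.

A richer representation can help in two ways. It can estimate the *current* error better, or it can *foresee* later rounds. We isolate the second by granting the threshold a score that ranks current errors correctly. Classical theory suggests that foresight could still be worth a great deal: under arbitrary dependence, a prophet can collect up to $T$ times the reward of any stopping rule (Hill & Kertz, 1983). Under a wrong-action budget its value turns out to be a constant factor.

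**Contributions.** The first three assume a correctly ranked score (Assumption 1).

**(i) Identification.** The threshold curves confine the optimal risk to an explicit interval whose lower end is the area under the risk–coverage curve (Theorem 1). For a curve with at most $T$ operating points the interval is exact (Theorem 2).

**(ii) Limits.** We find the worst-case share of optimal automation for three classes of rules and every $T\ge2$ (Theorems 3–5). The shares strictly increase down the table.

| Class of rules | Exact share | Share up to $O(T^{-2})$ |
|---|---|---|
| One threshold, at the risk it incurs | $1/2$ | $1/2$ |
| Mixtures of two thresholds | $1-\delta_T$ | $1-\frac1e+\frac{4/\sqrt e-2}{eT}$ |
| All rules reading only scores and answers | $1-(1-1/T)^T$ | $1-\frac1e+\frac1{2eT}$ |

A perfect forecast of the next $k$ error probabilities only replaces $T$ by $\lceil T/(k+1)\rceil$ in the last row (Corollary 6).

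**(iii) Certification.** On a sufficiently fine grid, LTT retains the first and last shares up to a sampling term (Corollary 8).

**(iv) Scope.** Calibration of each round separately cannot replace the assumption (Proposition 9).

## 2 STOPPING UNDER A WRONG-ACTION BUDGET

We use the model of Anonymous (2027). By round $t$ the predictor has produced a transcript $\mathcal F_t$, which includes answers $\hat Y_{1:t}$ and scores $S_{1:t}$. The true label is $Y$. Write

$$q_t=\Pr(\hat Y_t\ne Y\mid\mathcal F_t),\qquad q_*=\min_{t\le T}q_t .$$

**Policies.** A policy is a stopping time $\tau\in\{1,\dots,T+1\}$, which may use the transcript so far and an independent random seed. It acts on $\hat Y_\tau$ if $\tau\le T$ and escalates otherwise. Its automation and risk are

$$A(\tau)=\Pr(\tau\le T),\qquad R(\tau)=\Pr(\tau\le T,\ \hat Y_\tau\ne Y)=\mathbb E[q_\tau;\ \tau\le T].$$

Our benchmarks range over all policies:

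$$A^\star(\beta)=\sup\{A(\tau):R(\tau)\le\beta\},\qquad R^\star(a)=\inf\{R(\tau):A(\tau)=a\}.$$

The first-round transcript may reveal the whole future path $q_{1:T}$, so complete foresight of that path is covered.

**Assumption 1 (Correct ranking).** *There is a continuous, strictly decreasing function $g$ from an interval into $[0,1]$ such that $q_t=g(S_t)$ for every $t$.*

This restricts the score and places no restriction on the predictor, since $S_t=1-q_t$ always qualifies. It requires no Markov property, and it allows right answers to be overturned. Under it, the first-crossing rules are defer-all and

$$\tau_c=\min\{t\le T:q_t\le c\},\qquad c\in[0,1],\qquad\min\emptyset:=T+1 .$$

Running one does not require knowing $g$. A *threshold mixture* draws one of these rules independently for each instance. Let $A^{\rm mix}(\beta)$ be the supremal automation of mixtures with risk at most $\beta$. There is only one budget constraint, so mixtures of two rules give the same supremum.

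## 3 WHAT THE THRESHOLD CURVES SAY ABOUT OTHER POLICIES

The risk–coverage curve plots the acted-on error $R/A$ against $A$. Its area is a standard summary of a confidence score (Geifman et al., 2019). Define

$$\rho(u)=\inf\Big\{\frac{R(\tau_c)}{A(\tau_c)}:A(\tau_c)\ge u\Big\},\qquad R_-(a)=\int_0^a\rho(u)\,du,$$

$$R_+(a)=\inf\{R(\sigma)+a-A(\sigma):\ \sigma\text{ a threshold mixture},\ A(\sigma)\le a\}.$$

Both depend only on the *operating points* $(A(\tau_c),R(\tau_c))$. The first is the area up to coverage $a$. The second mixes thresholds and counts every further action as wrong.

**Theorem 1 (Area bound).** *Under Assumption 1, $R_-(a)\le R^\star(a)\le R_+(a)$ for all $a\in[0,1]$.*

All proofs are in Appendix A. The lower bound holds because an instance that a threshold rejects is worse, in every round, than the average instance that the threshold accepts.

Under Assumption 1, the ratio $R/A$ strictly increases along distinct non-zero operating points. To see this, raise $c$. Each instance already acted on keeps its error probability or gets a larger one, and each new instance has error probability above the old $c$. The next theorem therefore covers every finite curve that can occur, provided the first answer is not always wrong.

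**Theorem 2 (The interval is exact).** *Let $0<a_1\le\dots\le a_K=1$, let $0\le\rho_1<\dots<\rho_K<1$, and let $T\ge K$. There are multiple-choice populations $P_\eta$, $\eta\in[0,1]$, with $S_t=1-q_t$ and the following properties.*

*(i) They share the joint law of $(S_{1:T},\hat Y_{1:T},Y)$, and their non-zero operating points are $(a_k,\rho_ka_k)$.*

*(ii) $R^\star=R_+$ on $[0,1]$ under $P_0$, and $R^\star=R_-$ on $[0,1]$ under $P_1$.*

*(iii) For each $a$, every value in $[R_-(a),R_+(a)]$ equals $R^\star(a)$ under some $P_\eta$.*

In the construction, answers improve until a random round and are useless afterwards. The populations differ only in how often the transcript announces that round in advance.

For example, take $a_k=k/K$ and $\rho_k=k/(4K)$. Under $P_0$ every threshold is optimal. Under $P_1$ the same automation $a_k$ is available at $(k+1)/(2k)$ times the risk. Labelled trajectories distinguish the populations in Theorem 4 of Anonymous (2027). Here no amount of labelled scores and answers can do so.

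## 4 HOW MUCH AUTOMATION FORESIGHT CAN ADD

Throughout this section Assumption 1 holds and $T\ge2$. Write $d_n=(1-1/n)^n$.

### 4.1 Fixed and random thresholds

**Theorem 3 (One threshold).** *For every $c\in[0,1]$,*

$$A(\tau_c)\ge\tfrac12A^\star(R(\tau_c)).$$

*For no $T\ge2$ can $1/2$ be increased, even against policies that act only in round $T$.*

We compare at the threshold's own risk because ties in the score can prevent it from spending a prescribed budget. Mixing removes that obstacle and also improves the constant.

The new constant is the value of a game. One player draws a threshold $\Theta\in[0,1]$. The other, knowing only its law, chooses $v\in[0,1]^T$. The reward is the first $v_t\ge\Theta$, or zero if there is none. The *regret* is $\max_tv_t$ minus the expected reward. Let $\delta_T$ be the minimax regret.

**Theorem 4 (Random thresholds).**

*(i) For every $\beta>0$, $A^{\rm mix}(\beta)\ge(1-\delta_T)A^\star(\beta)$. No larger constant is valid at horizon $T$.*

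*(ii) The equation*

$$vG(v)=v-1+\sup_{1\le v_1\le\dots\le v_T=v}\ \sum_{i<T}(v_{i+1}-v_i)\,G(v_i)\tag{1}$$

*has a unique bounded solution $G_T$ on $[1,5]$. If $L_T$ is the first point at which $G_T=1$, then $\delta_T=1/L_T$.*

*(iii) We have $d_T<\delta_T\le1/e$, and*

$$\delta_T=\frac1e\Big(1-\frac{4/\sqrt e-2}{T}\Big)+O(T^{-2}).$$

Thus no policy improves on threshold mixtures by more than a factor $e/(e-1)\approx1.58$, whatever the horizon.

### 4.2 The best rule without foresight

The remaining gain comes from relaxing the threshold as the horizon approaches. Put $\varphi_n(u)=(1-u/n)^n$ for $n\ge1$, and $\varphi_0=0$. For $\mu>0$, the *schedule* $\pi_\mu$ draws $U\sim\mathrm{Unif}(0,1)$ once per instance and acts in the first round with

$$q_t\le\mu\,\big(1-\varphi_{T-t}(U)\big).\tag{2}$$

It needs $g$, but it uses no model of transitions.

**Theorem 5 (The value of foresight).**

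*(i) For every $\mu>0$, $A(\pi_\mu)\ge(1-d_T)A^\star(R(\pi_\mu))$. For every $\beta>0$, the mixtures of schedules and defer-all with risk at most $\beta$ have supremal automation at least $(1-d_T)A^\star(\beta)$.*

*(ii) For every sufficiently small $\beta>0$, there are two populations with the same law of $(S_{1:T},\hat Y_{1:T},Y)$ such that $A^\star(\beta)=1-d_T$ in one and $A^\star(\beta)=1$ in the other. Hence no rule that reads only scores and answers can guarantee a larger share, even if it is tuned to that law.*

At $T=4$ and $T=8$, the horizons used by Anonymous (2027), the largest possible gains over such rules are about 46% and 52%. The main transition model in that paper looks one round ahead. The next result gives the worst-case value of doing this perfectly.

**Corollary 6 (Bounded lookahead).** *Consider populations in which $q_s$ is known at round $t$ whenever $s\le t+k$. Among rules that read only the scores, the answers and these forecasts, the supremal share of $A^\star(\beta)$ that can be guaranteed for all $\beta>0$ is $1-d_n$, where $n=\lceil T/(k+1)\rceil$.*

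For fixed $k$ this tends to $1-1/e$, the same limit as for threshold mixtures. The guarantees also survive a preference for early answers.

**Corollary 7 (Latency).** *Fix $w_1\ge\dots\ge w_T>0$. The guarantees of Theorems 3, 4(i) and 5(i) hold with $A(\tau)$ replaced by $A_w(\tau)=\mathbb E[w_\tau;\tau\le T]$, provided the rules are applied to $q_t/w_t$ with thresholds in $[0,\infty)$.*

## 5 CERTIFICATION AND WEAKER SCORES

### 5.1 Certifying a near-optimal policy

We use the following form of LTT (Angelopoulos et al., 2025; Anonymous, 2027, Corollary 11). Fix $N$ policies and their order before seeing $m$ i.i.d. calibration instances. Let $W_j$ count the wrong actions of policy $j$ on those instances. Pass policies in order while $\Pr(\mathrm{Bin}(m,\beta)\le W_j)\le\gamma$. Return the last one passed, or defer-all if there is none. The output $\hat\pi$ satisfies $\Pr(R(\hat\pi)\le\beta)\ge1-\gamma$.

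**Corollary 8 (Certified automation).** *Let Assumption 1 hold. Suppose the candidates are schedules, the last has $\mu\ge1$, and their risks satisfy $R_j\le R_{j-1}+\varepsilon\beta$, where $R_0=0$. Put $x=\sqrt{8\ln(N/\gamma)/(\beta m)}$. With probability at least $1-2\gamma$,*

$$R(\hat\pi)\le\beta\quad\text{and}\quad A(\hat\pi)\ge(1-x-\varepsilon)(1-d_T)\,A^\star(\beta).$$

*The same holds for thresholds $\tau_c$, the last with $c=1$, if $1-d_T$ is replaced by $1/2$.*

### 5.2 How much of the assumption is needed

A bounded multiplicative error in the score costs a constant factor. Calibration that ignores the history can cost a factor $T$.

**Proposition 9 (Weaker scores).** *Drop Assumption 1. Let $p_t\in[0,1]$ be computed from $\mathcal F_t$, and let $\tau$ act in the first round with $p_t\le c$, where $c>0$.*

*(i) If $p_t\le q_t\le\kappa p_t$ for all $t$, then $A(\tau)\ge A^\star(R(\tau))/(1+\kappa)$.*

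*(ii) Suppose only that $\Pr(\hat Y_t\ne Y\mid p_t)=p_t$ for all $t$. A rule that acts in one fixed round $t$, reads only $p_t$, and has risk at most $R(\tau)$ has automation at most $T\,A(\tau)$. The factor $T$ cannot be reduced.*

## 6 RELATED WORK

For one round, thresholding the error probability is optimal (Chow, 1970). Jitkrittum et al. (2023) explain why confidence alone can fail in a cascade, and Davidov et al. (2026) analyse thresholds for abandoning a generation.

The closest identification result is due to Wu & Rus (2026). They show that an uninformative feature can be statistically indistinguishable from one that reveals the future and the label, which limits distribution-free certificates of optimality. They also bound the cost of using a summary by the information it loses about both errors and transitions. Our constructions likewise hide foresight in one feature. Our guarantees need no control of the transition term, and we obtain the exact identified interval and sharp constants.

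The constant $d_T$ is not new. It is the additive prophet constant of Hill & Kertz (1983), whose geometric extremal example underlies Theorem 5(ii). It is also the minimax regret of one-way trading (Wang et al., 2016), and Lemma 12 restates that guarantee. The threshold density $1/\theta$ on $[1/e,1]$ comes from robust pricing (Bergemann & Schlag, 2008). Our splits into a price and a surplus follow Samuel-Cahn (1984) and Syrgkanis & Tardos (2013). We use these tools to obtain multiplicative guarantees under a risk budget.

For i.i.d. values, Goldenshluger et al. (2024) express the regret of a single threshold as a game, which Kleiner (2026) solves at every horizon. Kleer & Noordenbos (2025) study random thresholds for dependent values when the law of the maximum is known. To our knowledge, the finite-horizon regret $\delta_T$ under arbitrary dependence had not been determined.

## 7 CONCLUSION

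With a correctly ranked score, the threshold curves bound what any stopping policy can achieve. Modelling transitions can then multiply automation by at most $2$ over a threshold at equal risk, and by at most $e/(e-1)$ over threshold mixtures. A larger gain shows that the original score misranked current errors.

**Limitations.** We report no experiments and do not claim that fitted LLM scores satisfy Assumption 1, which in particular forces the population risk to be monotone. The shares are worst-case values and say little when automation is already high. Theorem 2 needs $T\ge K$, and the interval may shrink for shorter horizons. Policies act on the current answer only, and computation spent on escalated instances is not charged.

## A PROOFS FOR SECTIONS 3 TO 5

### A.1 Identification

**Proof of Theorem 1.** Let $Q$ be the quantile function of $q_*$. For $u\in(0,1)$ and $c=Q(u)$, we have $A(\tau_c)=\Pr(q_*\le c)\ge u$ and $R(\tau_c)\le cA(\tau_c)$. Hence $\rho(u)\le Q(u)$. A policy with automation $a$ therefore has

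$$R(\tau)\ge\mathbb E[q_*;\tau\le T]\ge\int_0^aQ(u)\,du\ge R_-(a).$$

For the upper bound, run a mixture $\sigma$ with $A(\sigma)\le a$. When it would escalate, act in round $T$ with the probability that brings automation up to $a$. This adds at most $a-A(\sigma)$ to the risk. □

Our examples must specify actual answers, because a change of answer is visible and can itself reveal errors.

**Lemma 10 (Realising error paths).** *Let $(x_1,\dots,x_T,J)$ be a finitely supported random vector with $1>x_1\ge\dots\ge x_T\ge0$ and $J\in\{1,\dots,T\}$. There is a multiple-choice population with $S_t=1-q_t$, where $q_t=x_t$ for $t\le J$ and $q_t=1$ for $t>J$. Its transcript consists of $x$ and the answers and scores so far. The $q_t$ are unchanged if $J$ is also disclosed in round 1 on an independent event.*

*Proof.* Choose $C$ so that always $x_1<1-1/C$. The options are $0,\dots,C$, and $Y$ is uniform on $\{1,\dots,C\}$, independently of $(x,J)$. Put $\alpha_t=1-x_tC/(C-1)$ and $\alpha_{T+1}=1$. This sequence is positive and non-decreasing.

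Set $\tilde Y_{T+1}=Y$. Going backwards, let $\tilde Y_t$ copy $\tilde Y_{t+1}$ with probability $\alpha_t/\alpha_{t+1}$, and otherwise draw it afresh from $\{1,\dots,C\}$. Given $(x,J)$, the answer $\tilde Y_t$ copies $Y$ with probability $\alpha_t$ and is otherwise an independent uniform draw. The earlier answers are conditionally independent of $Y$ given $\tilde Y_t$. Thus

$$\Pr(\tilde Y_t\ne Y\mid x,J,\tilde Y_{1:t})=(1-\alpha_t)(1-1/C)=x_t .$$

Output $\tilde Y_t$ with score $1-x_t$ for $t\le J$, and option $0$ with score $0$ afterwards. The display conditions on $J$, so disclosing $J$ does not change $q_t$. □

**Proof of Theorem 2.** Apply Lemma 10 with $J\le K$ and

$$x_t=\rho_{K+1-t},\qquad\Pr(J\ge t)=a_{K+1-t}\qquad(t\le K),$$

setting $x_t=\rho_1$ for $t>K$. Under $P_\eta$, disclose $J$ with probability $\eta$.

*(i)* Disclosure does not affect scores, answers or labels. If $c<\rho_1$, the rule $\tau_c$ never acts. Otherwise let $k$ be the largest index with $\rho_k\le c$. The rule acts in round $K+1-k$ if $J\ge K+1-k$, and escalates otherwise. This gives the point $(a_k,\rho_ka_k)$.

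*(ii)* Under $P_1$ the value $q_*=x_J$ is known in round 1, and its quantile function is $\rho$. Act in round $J$ on the fraction $a$ of instances with the smallest $x_J$, breaking ties at random. The risk is $R_-(a)$.

Under $P_0$, fix a policy. Let $\sigma$ be its stopping time on the transcript with the same seed and the same $\tilde Y_{1:T}$, but with $J=K$. Then $\sigma$ is independent of the actual $J$. The two transcripts agree through round $J$. So the policy acts by round $J$ exactly when $\sigma\le J$, and in that case it acts in round $\sigma$. Every later action is wrong. Hence, for some $z\ge0$,

$$(A,R)=\sum_{k=1}^K\Pr(\sigma=K+1-k)\,(a_k,\rho_ka_k)+(z,z).\tag{3}$$

The sum is the operating point of a threshold mixture, so $R\ge R_+(A)$. Theorem 1 supplies the reverse inequalities for both populations.

*(iii)* The laws of $(\text{transcript},Y)$ under $P_\eta$ and $P_{\eta'}$ are within $\Delta=|\eta-\eta'|$ in total variation. A fixed policy's risk and automation each move by at most $\Delta$. Its automation can be restored by escalating at random or by adding actions in round $T$, at a further risk of at most $\Delta$. So $R^\star(a)$ is continuous in $\eta$ and takes every intermediate value. □

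### A.2 One threshold and the schedule

**Proof of Theorem 3.** Let $R(\pi)\le R(\tau_c)$. Wherever $\pi$ acts with error probability at most $c$, the rule $\tau_c$ also acts. If $c=0$, then $R(\pi)=0$ and $\pi$ has no other actions. If $c>0$, its other actions have mass at most $R(\pi)/c\le R(\tau_c)/c\le A(\tau_c)$. Hence $A(\pi)\le2A(\tau_c)$.

For sharpness, take $c>0$ and $c'=(1+\varepsilon)c<1$. Use Lemma 10 with $J=T$ and two equally likely paths, $(c,0,\dots,0)$ and $(c',\dots,c')$. The rule $\tau_c$ has automation $1/2$ and risk $c/2$. Now act in round $T$ on all of the first type and on a fraction $1/(1+\varepsilon)$ of the second. The risk is again $c/2$, and the automation tends to $1$ as $\varepsilon\to0$. □

**Lemma 11 (From regret to budgets).** *Let $0\le\delta<1$. Suppose a randomised online rule never accepts a negative value, and has regret at most $\delta$ on every sequence in $(-\infty,1]^T$. Let $\sigma_\mu$ run this rule on $v_t=1-q_t/\mu$. Then $A(\sigma_\mu)\ge(1-\delta)A^\star(R(\sigma_\mu))$. For $\beta>0$, the mixtures of the $\sigma_\mu$ and defer-all with risk at most $\beta$ have supremal automation at least $(1-\delta)A^\star(\beta)$.*

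*Proof.* Given the full transcript, the expected reward is at least $(\max_tv_t-\delta)^+$. Hence for every policy $\pi$,

$$A(\sigma_\mu)-\frac{R(\sigma_\mu)}\mu\ \ge\ \mathbb E[v_\pi-\delta;\ \pi\le T]\ =\ (1-\delta)A(\pi)-\frac{R(\pi)}\mu .\tag{4}$$

Taking $R(\pi)\le R(\sigma_\mu)$ proves the first claim.

Let $\bar A(\beta)$ be the supremum in the second claim. It is concave and non-decreasing, so it has a supergradient $y\ge0$ at $\beta>0$. Thus $\bar A(\beta)\ge A(\sigma_\mu)+y(\beta-R(\sigma_\mu))$ for every $\mu$. Let $R(\pi)\le\beta$. If $y>0$, use (4) with $\mu=1/y$. If $y=0$, use (4) and let $\mu\to\infty$. In both cases $\bar A(\beta)\ge(1-\delta)A(\pi)$. □

**Lemma 12 (Regret of the schedule).** *Accepting the first $v_t\ge\varphi_{T-t}(U)$ has regret at most $d_T$ on $(-\infty,1]^T$.*

*Proof.* The case $T=1$ is immediate. For $t<T$, let $u_t$ be the probability of no acceptance through round $t$, with $u_0=1$. Each $\varphi_n$ with $n\ge1$ decreases continuously from $\varphi_n(0)=1$, so this event is $\{U<u_t\}$ up to a null set. It follows that $v_t\le\varphi_{T-t}(u_t)$, with equality if $u_t<u_{t-1}$.

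For $0\le u'\le u\le1$, apply the AM–GM inequality to $n$ copies of $1-u'/n$ and one copy of $1-u+u'$. This gives $(1-u+u')\varphi_n(u')\le\varphi_{n+1}(u)$. The expected reward in round $t<T$ is therefore

$$(u_{t-1}-u_t)\varphi_{T-t}(u_t)\ \ge\ \varphi_{T-t}(u_t)-\varphi_{T-t+1}(u_{t-1}).$$

Summing, the reward through round $i<T$ is at least $\varphi_{T-i}(u_i)-d_T\ge v_i-d_T$. Later rewards are non-negative. Finally, the reward through round $T$ is at least $1-u_{T-1}-d_T+u_{T-1}v_T^+\ge v_T-d_T$. □

**Proof of Theorem 5.** Lemmas 11 and 12 give (i). For (ii), put $s=1-1/T$ and $\ell_t=s^{T-t}$, and let $J\le T$ have $\Pr(J\ge t)=s^{t-1}$. Then

$$\Pr(J\ge t)\,\ell_t=s^{T-1}\quad\text{for all }t,\qquad\mathbb E\,\ell_J=(T-1)(1-s)s^{T-1}+s^{T-1}=d_T+s^{T-1}.\tag{5}$$

Since $\mathbb E\,\ell_J<1$, every small $\beta>0$ equals $\mu(1-\mathbb E\,\ell_J)$ for some $\mu\in(0,1)$. Take the populations of Theorem 2 with this $J$ and $x_t=\mu(1-\ell_t)$.

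Under $P_1$, always acting in round $J$ has risk $\beta$, so $A^\star(\beta)=1$. Under $P_0$, equations (3) and (5) give $A-R/\mu\le s^{T-1}$ for every policy. If $R\le\beta$, then $A\le s^{T-1}+1-\mathbb E\,\ell_J=1-d_T$.

A rule that reads only scores and answers performs identically under $P_0$ and $P_1$. So it is limited to $1-d_T$ under $P_1$. For the same reason, part (i) applied under $P_1$ shows that $A^\star(\beta)\ge1-d_T$ under $P_0$. □

### A.3 Random thresholds

Replacing a sequence by its running maximum changes neither its maximum nor a threshold's reward. We may therefore restrict the game to $v_1\le\dots\le v_T$. If $\Theta$ has distribution function $G$, summation by parts gives the regret as

$$v_T\big(1-G(v_T)\big)+\sum_{i<T}(v_{i+1}-v_i)G(v_i).\tag{6}$$

**Proof of Theorem 4(ii).** After rescaling, we must find the largest $L$ for which regret at most $1$ is achievable on $[0,L]^T$.

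*The solution.* Let $H_G(v)$ be the supremum in (1), and put $(\Gamma G)(v)=1-(1-H_G(v))/v$. The increments in (1) are non-negative and sum to at most $v-1$. So for bounded $F,G$ and $v\in[1,5]$,

$$(\Gamma F-\Gamma G)(v)\le\tfrac45\sup_{[1,v]}(F-G)^+.\tag{7}$$

Thus $\Gamma$ is a contraction and has a unique bounded fixed point $G_T$. The map $\Gamma$ preserves non-negativity. It also preserves continuity: writing $v_i=1+y_i(v-1)$ makes $H_G$ a maximum over a fixed compact set. Hence $G_T$ is non-negative and continuous.

*Achievability.* The function $H=H_{G_T}$ is continuous and non-decreasing, with $H(1)=0$. Since $G_T(2)\ge1/2$, the sequence $(2,\dots,2,4)$ gives $H(4)\ge1$. So $L_T$, the first point where $H=1$, lies in $(1,4]$. On $[1,L_T]$ the function $G_T=1-(1-H)/v$ rises monotonically from $0$ to $1$. Extended by zero below $1$, it is a distribution function on $[0,L_T]$.

If $v_T\le1$, the regret (6) is at most $1$. Otherwise, raising the entries below $1$ to $1$ leaves (6) unchanged, and (1) bounds it by $1$.

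*Optimality.* Suppose some $G$ has regret at most $1$ on $[0,L]^T$ with $L>L_T$. By (6), $G\ge\Gamma G$ on $[1,\min\{L,5\}]$. Then (7) gives $\sup(G_T-G)^+\le\frac45\sup(G_T-G)^+$ on this interval, so $G\ge G_T$ there.

A maximising sequence for $H(L_T)=1$ has $G_T(v_{T-1})>0$, because $G_T$ is non-decreasing up to $L_T$. Increasing its last entry shows that $H(v)>1$ for $v>L_T$. Hence $G(v)\ge G_T(v)>1$ just beyond $L_T$, which is impossible. □

**Proof of Theorem 4(i).** The optimal threshold law from (ii) is supported on $[\delta_T,1]$, so it treats negative values like zeros. Applied to $v_t=1-q_t/\mu$, it is a threshold mixture. Lemma 11 gives the guarantee.

For sharpness, restrict thresholds and sequence entries to $\{0,1/n,\dots,1\}$. A grid threshold stops in the same round on a sequence as on that sequence rounded down. So the finite game has value at least $\delta_T-1/n$. By the minimax theorem, there is a random non-decreasing grid sequence $V$ on which every threshold has expected reward at most $\mathbb EV_T-\delta_T+1/n$. For large $n$ we have $\mathbb EV_T<1$, since otherwise the threshold $1$ would have no regret.

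Fix $\mu\in(0,1)$ and realise $q_t=\mu(1-V_t)$ by Lemma 10 with $J=T$. Put $\beta=\mu(1-\mathbb EV_T)$. Acting in round $T$ shows that $A^\star(\beta)=1$. The expected reward of a threshold mixture is $A-R/\mu$, so $R\le\beta$ implies $A\le1-\delta_T+1/n$. Let $n\to\infty$. □

**Proof of Theorem 4(iii).** *The upper bound.* The reward is at least $\Theta\,\mathbf 1[\Theta\le v_T]$. Under the density $1/\theta$ on $[1/e,1]$, this has mean $(v_T-1/e)^+$. So $\delta_T\le1/e$.

*The strict lower bound.* Suppose $\delta_T\le d_T$. By (ii), some $G$ has regret at most $d_T$ on every sequence. Consider the random sequence $V_t=\ell_{\min\{t,J\}}$ from (5). Every threshold earns $s^{T-1}$ on it, so the mean regret is $d_T$. Each value of $J$ must then have regret exactly $d_T$. In particular, $J=1$ gives $\ell_1(1-G(\ell_1))=d_T$.

Choose $y\in(d_T,\ell_1)$. The constant sequence $y$ forces $G(y)>0$. By (6), the sequence $(y,\ell_1,\dots,\ell_1)$ has regret $d_T+(\ell_1-y)G(y)>d_T$, a contradiction.

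*The expansion.* We build an approximate solution of (1). On $[1,5]$ let

$$h(x)=2(1-x^{-1/2}),\qquad f(x)=\frac{1-h(x)/T}{x},\qquad F(v)=\int_1^vf,\qquad D(v)=\int_1^vh=2(\sqrt v-1)^2.$$

For a sequence $1=v_0\le v_1\le\dots\le v_T=v$, define

$$\Omega=\sum_{i=1}^T\int_{v_{i-1}}^{v_i}(v_i-x)f(x)\,dx .$$

Summation by parts gives

$$vF(v)-\sum_{i=1}^{T-1}(v_{i+1}-v_i)F(v_i)=\int_1^vxf(x)\,dx+\Omega=v-1-\frac{D(v)}T+\Omega .$$

Therefore

$$v\,(\Gamma F-F)(v)=D(v)/T-\inf\Omega .\tag{8}$$

For $1\le a\le x\le y\le b$ we have $(xy)^{-1/2}\le1/x\le\sqrt{b/a}\,(xy)^{-1/2}$. Integrating over this triangle gives

$$2(\sqrt b-\sqrt a)^2\le\int_a^b\frac{b-x}x\,dx\le2\sqrt{b/a}\,(\sqrt b-\sqrt a)^2 .$$

Also $(1-2/T)/x\le f(x)\le1/x$. By Cauchy–Schwarz, every sequence has $\Omega\ge(1-2/T)D(v)/T$. If the $\sqrt{v_i}$ are equally spaced, then $\sqrt{v_i/v_{i-1}}\le1+2/T$, and so $\Omega\le(1+2/T)D(v)/T$.

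Since $D(v)\le v$ on $[1,5]$, equation (8) yields $\|\Gamma F-F\|_\infty\le2/T^2$. By (7), $\|G_T-F\|_\infty\le10/T^2$. Evaluating at $L_T$,

$$\ln L_T=1+\frac1T\int_1^{L_T}\frac{h(x)}x\,dx+O(T^{-2}).$$

Thus $L_T=e+O(1/T)$, and the upper limit may be replaced by $e$. Finally $\int_1^eh(x)\,dx/x=4/\sqrt e-2$ and $\delta_T=1/L_T$. □

### A.4 Lookahead, latency and certification

**Proof of Corollary 6.** Split the rounds into $n$ consecutive blocks of length at most $k+1$. The smallest $q_t$ in a block is known when the block starts. Run the $n$-round schedule on these minima, and on acceptance act in the minimising round. By Lemma 12 the regret is at most $d_n$, so (4) and the rest of Lemma 11 apply.

Sharpness is trivial for $n=1$. Otherwise take the $n$-round population $P_1$ of Theorem 5. Place its rounds at times $1,\ k+2,\ \dots,\ 1+(n-1)(k+1)$, and output option $0$ at all other times. A forecast made at one of these $n$ times does not reach the next. Given a permitted rule, replace its actions at the other times by escalation. This does not decrease $A-R/\mu$, and it produces a policy for the $n$-round population $P_0$. The bound $1-d_n$ follows as in Theorem 5, while $A^\star(\beta)=1$. □

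**Proof of Corollary 7.** Let $\tau$ act when $q_t\le cw_t$ first holds, and let $R(\pi)\le R(\tau)$. Wherever $\pi$ acts with $q_\pi\le cw_\pi$, we have $\tau\le\pi$ and hence $w_\tau\ge w_\pi$. If $c=0$, there are no other actions. If $c>0$, the other actions are worth at most $R(\pi)/c\le A_w(\tau)$. This gives the factor $2$.

For the other guarantees, set $v_t=1-q_t/(\mu w_t)$ in Lemma 11. Let $b_t$ be the probability, given the transcript, that the rule accepts in round $t$. Applying the regret bound to $(v_1,\dots,v_i,-1,\dots,-1)$ gives $\sum_{t\le i}b_tv_t\ge v_i-\delta$. Each $b_tv_t$ is non-negative, so $\sum_tb_tw_tv_t\ge w_i(v_i-\delta)^+$ for every $i$. This is (4) with $A_w$ in place of $A$, and the rest of that proof is unchanged. □

**Proof of Corollary 8.** We may assume $x+\varepsilon<1$. If $W_j\le(1-x/2)\beta m$, Chernoff's inequality bounds the binomial tail in the test by $e^{-x^2\beta m/8}\le\gamma$. If $R_j\le(1-x)\beta$, Bernstein's inequality gives

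$$\Pr\big(W_j>(1-x/2)\beta m\big)\le\exp\Big(-\frac{(x\beta m/2)^2}{2\beta m(1-x+x/6)}\Big)\le\frac\gamma N .$$

So with probability at least $1-\gamma$, every candidate with $R_j\le(1-x)\beta$ satisfies its test.

On that event, if all candidates pass, the output always acts. Otherwise the first failure has $R_j>(1-x)\beta$, so the output has risk above $(1-x-\varepsilon)\beta$. Escalating at random shows that $A^\star(y\beta)\ge yA^\star(\beta)$ for $y\in[0,1]$. Apply Theorem 5(i) or Theorem 3, and intersect with the LTT validity event. □

**Proof of Proposition 9.** *(i)* Where $\tau$ escalates, every $q_t$ exceeds $c$. So $A(\pi)\le A(\tau)+R(\pi)/c$ for every policy $\pi$. Combine this with $R(\tau)\le\kappa cA(\tau)$.

*(ii)* Let $\pi$ be a rule for round $t$ as in the statement. Calibration gives

$$A(\pi)-R(\pi)/c\le\mathbb E[1-p_t/c;\ p_t\le c],$$

$$R(\tau)\le\sum_{i=1}^T\mathbb E[p_i;\ p_i\le c]\le\mathbb E[p_t;\ p_t\le c]+(T-1)cA(\tau).$$

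Hence $A(\pi)\le\Pr(p_t\le c)+(T-1)A(\tau)\le TA(\tau)$.

For sharpness, let $c'=(1+\varepsilon)c<1$ and take the following groups, with unnormalised masses.

- A group of mass $1-c$ is always right and has $p_t=c$ in every round.
- For each round $i$, a group of mass $c$ is always wrong, with $p_i=c$ and $p_t=1$ for $t\ne i$.
- A group of mass $T-1$ has $p_t=c'$ and error probability $c'$ in every round.

Every round is calibrated. The rule $\tau$ acts on mass $1+(T-1)c$ and errs on mass $Tc$. Now act in round $T$ whenever $p_T=c$, and with probability $1/(1+\varepsilon)$ when $p_T=c'$. This also errs on mass $Tc$, and it acts on mass $1+(T-1)/(1+\varepsilon)$. The ratio of automations tends to $T$ as $c,\varepsilon\to0$. □
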